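# Capacity Constraints Enter Additively: The Oracle Complexity of Finding Equilibria in Mixed Models of Flow Distribution

Claude

*Autonomous unpublished manuscript*

**Abstract**—We consider equilibrium flows in a network in which $q$ edges have hard capacities and the other edges have Lipschitz cost functions (the mixed model). Work is measured in calls of a linear minimization oracle, i.e., in all-or-nothing assignments; auxiliary computations are assumed exact. The known bounds that do not depend on the total number of edges are of order $\varepsilon^{-2}$ or $q\varepsilon^{-1}\ln\varepsilon^{-1}$. We prove that $O(\varepsilon^{-1}+q\ln\varepsilon^{-1})$ calls suffice, where the first term is the Frank–Wolfe bound for the model without capacities. Two methods are given. The first applies to convex–concave saddle problems that are smooth in the primal variable and have a $q$-dimensional dual variable, and hence to smooth nonlinear constraints. The second, for linear constraints, stores only $O(q)$ flow vectors. With a suitable choice of its memory parameter, it is optimal up to an absolute constant for every list of Lipschitz constants that includes zero, in the black-box class of convex feasible sets of a given diameter.

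**Keywords:** mixed model, conditional gradient method, side constraints, cutting plane method, primal-dual method, lower oracle bounds.

## 1. INTRODUCTION

In the Beckmann model, the Frank–Wolfe method finds an $\varepsilon$-equilibrium after $O(LM^2/\varepsilon)$ all-or-nothing assignments [2, 3]. Here $L$ is the Lipschitz constant of the edge costs and $M$ is the diameter of the set of flows. Gasnikov, Gasnikova, and Nesterov [1] studied the mixed model, in which $q$ edges instead have hard capacities, as in the stable dynamics model [4]. Since the Frank–Wolfe method does not apply there, they solved the dual problem by mirror descent. Their bound is quadratic in $1/\varepsilon$ and in the size $R$ of the equilibrium delays, which is hard to control.

Later dual methods [5–7] and conditional gradient methods with side constraints [8, 9] also have bounds of order $\varepsilon^{-2}$. The rate $\varepsilon^{-1}$ is obtained in [13], but with a stronger oracle that itself handles the constraints. A cutting plane method for the whole dual problem [10] (see also [11]) is logarithmic in $1/\varepsilon$ but pays for every edge of the network. Finally, one can run a cutting plane method in the $q$ multipliers with a first-order method inside it (cf. [12]). With Frank–Wolfe inside, this costs the *product* of $LM^2/\varepsilon$ and $q\ln\varepsilon^{-1}$.

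We show that the product can be replaced by the *sum*:
$$O\left(\frac{LM^2}{\varepsilon}+q\ln\Big(2+\frac{MR}{\varepsilon}\Big)\right).$$
For example, in a large network with $q\approx1/\varepsilon$, the earlier bounds for this oracle are at least of order $\varepsilon^{-2}$, while the new one is $\varepsilon^{-1}\ln\varepsilon^{-1}$.

Section 2 states the problem and the accuracy criterion. Section 3 proves an additive bound for general saddle problems, in an affine invariant form. Section 4 gives a limited-memory method, whose bound accounts for the steepness of each edge separately. Section 5 proves a matching black-box lower bound, valid also for randomized methods. Section 6 discusses the results and their limits.

## 2. THE MIXED MODEL AND THE ACCURACY CRITERION

Let $(V,E)$ be a directed graph with $m$ edges, and let $P\subset\mathbb R^m$ be the polytope of edge flows that serve the given trips along simple routes. Let $M$ bound its Euclidean diameter.

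Each edge $e\in E'\subseteq E$, where $|E'|=q\ge1$, has a capacity $\bar f_e$ and a free-flow cost $\bar t_e\ge0$. For these edges put $\sigma_e(f_e)=\bar t_ef_e$.

Every other edge has a nonnegative nondecreasing cost $\tau_e$, which is $L_e$-Lipschitz between zero and the total demand. This covers the BPR functions of degree at least one. Extend $\tau_e$ by constants outside that interval, and put $\sigma_e(f_e)=\int_0^{f_e}\tau_e$ and $L=\max L_e$.

The equilibrium problem and its dual are [1]
$$\Psi(f)=\sum_{e}\sigma_e(f_e)\to\min,\qquad f\in P,\quad f_e\le\bar f_e\ \ (e\in E'),\tag{1}$$
$$\Upsilon(t)=-\min_{v\in P}\langle t,v\rangle+\sum_e\sigma_e^*(t_e)\to\min .\tag{2}$$
For $e\notin E'$, the function $\sigma_e^*$ is the conjugate of $\sigma_e$. For $e\in E'$, it equals $\bar f_e(t_e-\bar t_e)$ if $t_e\ge\bar t_e$, and $+\infty$ otherwise.

We assume that (1) is feasible and that the capacity constraints have a vector of multipliers (delays) of Euclidean norm at most $R$. The optimal values satisfy $\Psi_*=-\Upsilon_*$.

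One *oracle call* returns a point $v(t)\in\arg\min_{v\in P}\langle t,v\rangle$. For $t\ge0$, this takes one shortest path tree per source. Our methods access $P$ only through the oracle, so they apply to any convex compact set $P$.

Let $z(f)$ be the Euclidean norm of $((f_e-\bar f_e)_+)_{e\in E'}$. We call a pair $(f,t)$ with $f\in P$ an *$\varepsilon$-equilibrium* if
$$\Psi(f)+2Rz(f)+\Upsilon(t)\le\varepsilon.\tag{3}$$
The left-hand side is the sum of the nonnegative numbers $\Psi(f)+Rz(f)-\Psi_*$, $\Upsilon(t)-\Upsilon_*$, and $Rz(f)$. Hence (3) gives guarantees of the form obtained in [1, Theorem 2]:
$$|\Psi(f)-\Psi_*|\le\varepsilon,\qquad\Upsilon(t)-\Upsilon_*\le\varepsilon,\qquad z(f)\le\varepsilon/R.$$

All constants in $O(\cdot)$ below are absolute.

## 3. THE FIRST METHOD: AVERAGING OVER THE MULTIPLIERS

Let $P\subset\mathbb R^m$ be convex and compact, and let $U\subset\mathbb R^q$ be convex and compact with nonempty interior. Consider the problem
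$$\Lambda_*=\min_{f\in P}\max_{u\in U}\Lambda(f,u).$$
Here $\Lambda$ is convex in $f\in\mathbb R^m$ and concave in $u\in U$, and both $\Lambda$ and $\nabla_f\Lambda$ are continuous. Suppose that
$$\Lambda(f+\alpha(v-f),u)\le\Lambda(f,u)+\alpha\langle\nabla_f\Lambda(f,u),v-f\rangle+\tfrac12\alpha^2C\tag{4}$$
for all $f,v\in P$, $u\in U$, and $|\alpha|\le1$. Thus $C$ is a two-sided version of the Frank–Wolfe curvature constant [3]. If $\nabla_f\Lambda$ is $L$-Lipschitz in $f$ with respect to any norm, one can take $C=L\operatorname{diam}(P)^2$ in that norm. Let $\Omega>0$ bound the oscillation of $\Lambda$ on $P\times U$.

The method stores the convex hull $P'$ of the oracle answers and a number $\theta$. Initially, $P'$ consists of one answer and $\theta=q/\Omega$. Put
$$g(u)=\min_{f\in P'}\Lambda(f,u),\qquad t(u)=\nabla_f\Lambda(f(u),u),\qquad\alpha=\min\Big\{1,\frac1{2\sqrt{C\theta}}\Big\},$$
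where $f(u)$ is the minimizer of least norm. Let $\mathbb E$ denote expectation with respect to the density on $U$ proportional to $e^{\theta g(u)}$. An iteration has three steps.

1. Call the oracle at $\hat t=\mathbb E\,t(u)$ and obtain $v$. Put $\rho(u)=\langle t(u),f(u)-v\rangle$ and $\Delta=\mathbb E\rho$.
2. If $\Delta+q/\theta\le\varepsilon$, stop. Return $\hat t$, $\hat u=\mathbb Eu$, and $\hat f\in\arg\min_{P'}\max_U\Lambda$.
3. Add $v$ to $P'$. If $\alpha\theta\Delta\le6$, multiply $\theta$ by 4.

**Theorem 1.** *Under the above assumptions, the method stops after*
$$O\left(\frac C\varepsilon+q\ln\Big(2+\frac\Omega\varepsilon\Big)\right)$$
*oracle calls, and $\max_{u\in U}\Lambda(\hat f,u)-\min_{f\in P}\Lambda(f,\hat u)\le\varepsilon$.*

The key fact is that one oracle answer gives a useful Frank–Wolfe step for a constant fraction of all multipliers at once. If $\rho$ were affine, this would follow from Grünbaum's inequality [14] in its log-concave form. In general, $\rho$ is neither convex nor concave, so we compare it with a linear function in a space with two more dimensions. We use Prékopa's theorem [16]: marginals of a log-concave function are log-concave.

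**Lemma 1.** *Let $\alpha\theta\Delta>6$, and let $\tilde g$ be the function $g$ after $v$ has been added to $P'$. Then $\mathbb E\,e^{\theta(\tilde g-g)}\le4/5$.*

**Proof.** The functions
$$g^\pm(u)=\min_{f\in P'}\Lambda(f\pm\alpha(v-f),u)$$
are concave, and $\tilde g\le\min\{g,g^+\}$. We claim that
$$g\mp\alpha\rho\ \le\ g^\pm\ \le\ g\mp\alpha\rho+\frac1{8\theta}.\tag{5}$$
The upper bound follows from (4) with $f=f(u)$, since $\theta\alpha^2C\le1/4$. For the lower bound, convexity gives, for $f\in P'$,
$$\Lambda(f\pm\alpha(v-f),u)\ge g(u)+(1\mp\alpha)\langle t(u),f-f(u)\rangle\mp\alpha\rho(u).$$
The middle term is nonnegative by the optimality of $f(u)$.

Let $\mathbb P'$ be the distribution with density proportional to $e^{(x+y)/2}$ on the convex set
$$\{(u,x,y):\ u\in U,\ x\le\theta g^+(u),\ y\le\theta g^-(u)\}.$$
Under $\mathbb P'$, the variable $u$ has density proportional to $e^{\theta(g^++g^-)/2}$. Moreover,
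$$W:=\frac{y-x}2=\frac\theta2\big(g^-(u)-g^+(u)\big)+\zeta_1-\zeta_2,$$
where $\zeta_1,\zeta_2$ are standard exponential variables, independent of each other and of $u$. By Prékopa's theorem, $W$ has a log-concave density, and $S(a)=\mathbb P'(W\ge a)$ is log-concave.

Let $\mathbb P$ be the distribution in which $u$ instead has density proportional to $e^{\theta g}$, with $\zeta_1,\zeta_2$ as before. Extend $\mathbb E$ accordingly. By (5), $e^{-1/8}\le d\mathbb P/d\mathbb P'\le e^{1/8}$.

Under $\mathbb P'$, the variable $S(W)$ is uniform on $[0,1]$, so $-\ln S(W)$ has mean 1. Jensen's inequality gives
$$-\ln S(\mathbb EW)\le\mathbb E[-\ln S(W)]\le e^{1/8}.$$
Therefore
$$\mathbb P(W\ge\mathbb EW)\ge\exp(-1/8-e^{1/8})>0.28.$$

We also have $\mathbb P(\zeta_1-\zeta_2>2)=e^{-2}/2<0.07$. By (5), the function $\theta(g^--g^+)/2$ differs from $\alpha\theta\rho$ by at most $1/16$. Thus, with probability at least $0.21$,
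$$\alpha\theta\rho\ge\alpha\theta\Delta-2-\tfrac18.$$
On this event, (5) gives $\theta(g-\tilde g)\ge\alpha\theta\rho-1/8>3.75$. Hence
$$\mathbb Ee^{\theta(\tilde g-g)}\le1-0.21(1-e^{-3.75})<4/5.\qquad\square$$

**Proof of Theorem 1.** Let $h$ be continuous and concave on $U$, and let $0<\gamma<1$. Contracting $U$ towards a maximizer of $h$ gives the standard inequality (cf. [15])
$$\int_Ue^{\theta h}\ge\gamma^q\int_Ue^{\theta(\gamma h+(1-\gamma)\max h)}.\tag{6}$$
For $h=g$, Jensen's inequality yields $\theta(1-\gamma)(\max g-\mathbb Eg)\le q\ln(1/\gamma)$. Letting $\gamma\to1$, we obtain $\max g\le\mathbb Eg+q/\theta$. Hence, for every $f\in P$,
$$\Lambda(f,\hat u)\ge\mathbb E\Lambda(f,u)\ge\mathbb E\big[g(u)+\langle t(u),f-f(u)\rangle\big]\ge\mathbb Eg-\Delta\ge\max g-\Delta-\frac q\theta.\tag{7}$$
By the minimax theorem, $\max g=\max_u\Lambda(\hat f,u)$. This justifies the stopping rule.

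To count the iterations, put
$$Z=\frac1{\operatorname{vol}U}\int_Ue^{\theta(g(u)-\Lambda_*)}du.$$
Initially, $\ln Z\le\theta\Omega=q$. Apply (6) to $h(u)=\min_{f\in P}\Lambda(f,u)$, which satisfies $\Lambda_*-\Omega\le h\le g$ and $\max h=\Lambda_*$. With $\gamma=q/(q+\theta\Omega)$, we get
$$\ln Z\ge-q-q\ln(1+\theta\Omega/q).\tag{8}$$

By Lemma 1, an iteration that keeps $\theta$ decreases $\ln Z$ by at least $\ln(5/4)$. At an iteration that increases $\theta$,
$$\varepsilon<\Delta+\frac q\theta\le\frac{q+6+12\sqrt{C\theta}}\theta.\tag{9}$$
By (7), the right-hand side also bounds $\max g-\Lambda_*$. So this iteration increases $\ln Z$ by at most $3(q+6+12\sqrt{C\theta})$.

Put $\kappa=C/\varepsilon$. By (9), $\theta$ is increased only while $\theta=O((q+\kappa)/\varepsilon)$. The number of increases is therefore
$$O\big(\ln(1+\kappa/q)+\ln(2+\Omega/\varepsilon)\big),$$
and the same bound holds for the logarithm in (8). The values $\sqrt{C\theta}$ at the increases form a geometric progression with sum $O(q+\kappa)$. Since $q\ln(1+\kappa/q)\le\kappa$, comparison with (8) proves the theorem. $\square$

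**Corollary 1.** *In the mixed model, take*
$$\Lambda(f,u)=\Psi(f)+\sum_{e\in E'}u_e(f_e-\bar f_e),\qquad U=\{u\ge0:\|u\|_2\le2R\}.$$
*Then Theorem 1 applies with $C=\max_{f,v\in P}\sum_{e\notin E'}L_e(f_e-v_e)^2\le LM^2$, and $(\hat f,\hat t)$ is an $\varepsilon$-equilibrium.*

**Proof.** Condition (4) is immediate. We have $\sum_e\sigma_e^*(t_e(u))=\langle t(u),f(u)\rangle-g(u)$. By convexity of the $\sigma_e^*$, it follows that $\Upsilon(\hat t)\le\Delta-\mathbb Eg$. Also, $\Psi(\hat f)+2Rz(\hat f)=\max g\le\mathbb Eg+q/\theta$. Adding these inequalities gives (3). $\square$

**Remark 1.** Theorem 1 also covers the minimization of $\psi_0$ over $P$ subject to $\psi_j\le0$, $j=1,\dots,q$, where the $\psi_j$ are smooth and convex with constants $C_j$ in (4). Take $\Lambda=\psi_0+\sum u_j\psi_j$ and $U=\{u\ge0:\|u\|_1\le R_1\}$, so that $C=C_0+R_1\max_{j\ge1}C_j$. If multipliers $u^*$ exist and $R_1\ge\|u^*\|_1+1$, then $\hat f$ is $\varepsilon$-optimal and $\varepsilon$-feasible. The bound for this problem in [9] is of order $\varepsilon^{-2}$.

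## 4. THE SECOND METHOD: SIMPLICIAL DECOMPOSITION WITH A VOLUME TERM

The first method keeps all oracle answers and requires integration. The second method needs neither. It is a form of restricted simplicial decomposition [17] in which the master problem contains a conjugate of Vaidya's volumetric barrier [18]. Inserting and deleting vectors according to their leverage scores is Vaidya's idea. Regularized volumetric barriers were used in [19, 20].

Let $\psi$ be convex and differentiable, with minimum $\psi_*$ on $P$. Suppose that
$$\psi(f')\le\psi(f)+\langle\nabla\psi(f),f'-f\rangle+\tfrac12\langle Q(f'-f),f'-f\rangle,\qquad f,f'\in P.\tag{10}$$
Here $Q\ne0$ is positive semidefinite, with eigenvalues $Q_1\ge\dots\ge Q_m$. Put $Q_{m+1}=0$. Fix a memory parameter $r\in\{0,\dots,m\}$ and an oracle answer $f^\circ$.

The method stores points $f^1,\dots,f^k\in P$, an aggregate point $f^0\in P$, and a number $\theta$. Let $J=\operatorname{diag}(0,1,\dots,1)$ have order $m+1$. For $w\in\mathbb R^k_{>0}$ and $\lambda\in\mathbb R^k_{\ge0}$, define
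$$a_i=w_i\big(1,\ \sqrt\theta\,Q^{1/2}(f^i-f^\circ)\big),\qquad H=J+\sum_{i=1}^ka_ia_i^{\top},\qquad h_i=a_i^\top H^{-1}a_i,$$
$$\mathcal V(w)=\tfrac12\ln\det H,\qquad\Phi(\lambda)=\inf_{w>0}\Big\{\mathcal V(w)+\sum_i\frac{\lambda_i}{w_i}\Big\},\qquad s=15M\sqrt{\theta Q_{r+1}}.$$
As an infimum of affine functions, $\Phi$ is concave and upper semicontinuous, and $\Phi(0)=-\infty$. The *master problem* is
$$\Phi(\lambda)+s\sum_{i=0}^k\nu_i-\theta\psi(f)\to\max,\qquad f=\sum_{i=1}^k\lambda_if^i+\sum_{i=0}^k\nu_if^i,\tag{11}$$
over nonnegative $(\lambda,\nu)$ with total sum 1.

Start with $k=1$, $f^0=f^1=v(\nabla\psi(f^\circ))$, and $\theta=1/(Q_1M^2)$.

1. Solve (11). If all $\lambda_i>0$, compute the $h_i$ at the $w$ attaining $\Phi(\lambda)$.
2. If some $\lambda_j=0$, or else some $h_j<0.01$, delete $f^j$. Merge it into $f^0$ with its weight $\lambda_j+\nu_j$, so that $f$ is unchanged, and return to step 1.
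3. Put $t=\nabla\psi(f)$, $v=v(t)$, and $\Delta=\langle t,f-v\rangle$. If $\Delta\le\varepsilon$, stop.
4. If $\theta\Delta>s+\sum h_i$, insert $v$ as $f^{k+1}$. Otherwise multiply $\theta$ by 4. Return to step 1.

As in the Frank–Wolfe method, $\psi(f)-\psi_*\le\Delta$. For numbers $\kappa_1\ge\dots\ge\kappa_m\ge\kappa_{m+1}=0$, define
$$K_r=1+\kappa_{r+1}+\sum_{j=1}^r\ln\Big(2+\frac{\kappa_j}r\Big),\qquad K=\min_{0\le r\le m}K_r.\tag{12}$$

**Theorem 2.** *Let (10) hold, and let $\kappa_j=Q_jM^2/\varepsilon$. Then the method stops after $O(K_r)$ oracle calls and master problems. At all times, $k\le200(r+1)+1$.*

**Lemma 2.** *The function $\Phi$ is nondecreasing in $\theta$. It is unchanged when a point with $\lambda_j=0$ is deleted. For $\lambda>0$, the infimum is attained at a unique $w$, where $\lambda_i=w_ih_i$ and $\partial\Phi/\partial\lambda_i=1/w_i$. For arbitrary $\lambda>0$ and $w>0$, with $b_i=\lambda_i/w_i$,*
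$$\Phi(\lambda)\ge\mathcal V(w)+\sum_ib_i-\sum_i\frac{(b_i-h_i)^2}{b_i}.\tag{13}$$

**Proof.** By the Cauchy–Binet formula,
$$\det H=\sum_{\emptyset\ne I\subseteq\{1,\dots,k\}}c_I\,\theta^{|I|-1}\prod_{i\in I}w_i^2,\qquad c_I\ge0,\quad c_{\{i\}}=1.$$
This gives the first two assertions and shows that $\mathcal V$ is convex in $\ln w$. The function under the infimum is strictly convex and coercive in $\ln w$, and $\partial\mathcal V/\partial\ln w_i=h_i$. The third assertion follows.

By convexity, replacing each $w_i$ by $x_iw_i$ changes $\mathcal V$ by at least $\sum h_i\ln x_i$. Inequality (13) now follows from
$$\min_{x>0}\Big(h\ln x+\frac bx\Big)=h+h\ln\frac bh\ge2h-\frac{h^2}b=b-\frac{(b-h)^2}b.\qquad\square$$

At step 3, the optimality conditions for (11) provide a number $y$ such that
$$1/w_i=y+\theta\langle t,f^i\rangle\ge s\quad(1\le i\le k),\tag{14}$$
and $y+\theta\langle t,f^i\rangle=s$ whenever $\nu_i>0$, including $i=0$. Averaging with the weights $(\lambda,\nu)$ gives
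$$y+\theta\langle t,f\rangle\le s+\sum h_i.\tag{15}$$

**Lemma 3.** *A deletion decreases the optimal value of (11) by at most $0.016$. An insertion increases it by at least $0.04$.*

**Proof.** For a vector $a$, put $\delta=a^\top H^{-1}a$ and $\pi_i=a_i^\top H^{-1}a$. Then
$$\pi_i^2\le\delta h_i,\qquad\sum_i\pi_i^2+\|JH^{-1}a\|^2=\delta.\tag{16}$$

*Deletion.* The point $f$ is unchanged and $\sum\nu_i$ does not decrease, so only $\Phi$ matters. If $\lambda_j=0$, nothing is lost. Otherwise take $a=a_j$, so that $\delta=h_j<0.01$, and keep the other $w_i$. Then $\mathcal V$ changes by $\frac12\ln(1-\delta)$, and $h_i$ increases by $\pi_i^2/(1-\delta)$. By (13) and (16), the loss is at most
$$\delta-\tfrac12\ln(1-\delta)+\frac{\delta^2}{(1-\delta)^2}<0.016.$$

*Insertion.* Choose $w_{k+1}$ so that $a=a_{k+1}$ has $\delta=0.04$, and put $\beta=\delta/(1+\delta)$. Then $\mathcal V$ increases by $\frac12\ln(1+\delta)$. The new scores are $h_i'=h_i-\pi_i^2/(1+\delta)$ and $h'_{k+1}=\beta$.

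Keep $\nu$, and take the weights $\lambda_i'=w_ib_i$, where
$$b_i=h_i-\beta\pi_i\quad(i\le k),\qquad b_{k+1}=\beta.$$
Since $\delta\le4h_i$, we have $|\pi_i|\le2h_i$ and $|\pi_i-\delta|\le3\sqrt{\delta h_i}$. Hence $b_i\ge h_i(1-\delta)/(1+\delta)>0$, and
$$\sum_i\frac{(b_i-h_i')^2}{b_i}=\sum_{i\le k}\frac{\pi_i^2(\pi_i-\delta)^2}{(1+\delta)^2b_i}\le\frac{9\delta^2}{1-\delta^2}.$$

The vector $\sum\lambda_ia_i/w_i$ changes by $\beta(a-\sum\pi_ia_i)=\beta JH^{-1}a$. Its first coordinate is thus unchanged, so the new weights still sum to 1. The other coordinates show that the new point $f'$ satisfies $\theta\langle Q(f'-f),f'-f\rangle\le\beta^2\delta$.

Now apply (10) and (13). By (14), the terms linear in $\lambda'-\lambda$, other than $b_{k+1}$, add up to
$$\sum_{i\le k}\frac{\lambda_i'-\lambda_i}{w_i}-\theta\langle t,f'-f\rangle=-\lambda'_{k+1}\big(y+\theta\langle t,v\rangle\big).$$
This is nonnegative by (15) and the test in step 4. The gain is therefore at least
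$$\beta+\tfrac12\ln(1+\delta)-\frac{9\delta^2}{1-\delta^2}-\frac{\beta^2\delta}2>0.04.\qquad\square$$

**Lemma 4.** *Let $n(\theta)$ be the number of $j\le r$ with $\theta Q_jM^2\ge j^2$. At step 3,*
$$\sum h_i\le2(r+1),\qquad k\le200(r+1),\qquad\sum h_i\le101(n(\theta)+1).$$

**Proof.** Work in an eigenbasis of $Q$. We first show that, for $0\le j\le m$,
$$\sum_ih_i\le j+1+\sum_i\min\{1,\ \theta Q_{j+1}M^2w_i^2\}.\tag{17}$$
Every $h_i$ is at most 1. Let $A$ be the matrix of those columns $a_i$ for which the minimum is less than 1, and let $A'$ be $A$ without its first $j+1$ rows.

We have $A^\top H^{-1}A\preceq I$. Consider the subspace of vectors $x$ for which the first $j+1$ coordinates of $Ax$ vanish. It has codimension at most $j+1$. On it, $H\succeq J$ implies $x^\top A^\top H^{-1}Ax\le\|A'x\|^2$. Hence $\operatorname{tr}A^\top H^{-1}A\le j+1+\|A'\|_F^2$, which gives (17).

Take $j=r$. By (14), each minimum in (17) is at most $1/225\le h_i/2$. This gives the first inequality, and the second follows from $h_i\ge0.01$. The third follows from the first if $n(\theta)=r$.

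If $n(\theta)<r$, take $j=n(\theta)$, so that $M\sqrt{\theta Q_{j+1}}<j+1$. In (17), use $\min\{1,x^2\}\le x$ and $\sum w_i=\sum\lambda_i/h_i\le100$. $\square$

**Proof of Theorem 2.** The memory bound follows from Lemma 4. The iterates do not depend on $\varepsilon$, so we may assume $\kappa_1\ge1$; decreasing $\varepsilon$ to achieve this changes $K_r$ by at most a constant factor.

Put $D=r+1+\kappa_{r+1}$. The number $\theta$ is increased only if
$$\theta\varepsilon<2(r+1)+15\sqrt{\theta\varepsilon\kappa_{r+1}}.$$
So always $\theta\le\bar\theta:=3600D/\varepsilon$ and $s\le900D$. Set
$$B=D+\sum_{j\le r}\ln\big(1+\bar\theta Q_jM^2/j^2\big).$$
Each logarithm is at most $\ln(2+\kappa_j/r)+\ln(3600D/r)+2\ln(r/j)$. Hence $B=O(K_r)$.

Let $\Pi$ be the optimal value of (11) plus $\theta\psi_*$. Initially $\Pi\ge0$, because $\Phi(1)=1$ and $\psi(f^1)-\psi_*\le Q_1M^2/2$.

To bound $\Pi$ from above, take all $w_i=1/\omega$, where $\omega=r+1+s$. In the eigenbasis of $Q$, the diagonal entries of $H$ are $k/\omega^2$ and $1+c_jx_j$, where $c_j=\theta Q_jM^2/\omega^2$, $x_j\ge0$, and $\sum x_j\le k$. For $j\le r$, use $\ln(1+c_jx_j)\le\ln(1+c_j)+x_j$. For $j>r$, use $c_j\le1$. Hadamard's inequality gives
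$$\Pi\le s+\Phi(\lambda)\le s+\omega+k+\tfrac12\sum_{j\le r}\ln(1+c_j)=O(B).$$

When $\theta$ is multiplied by 4, neither $\Phi$ nor $s$ decreases. So $\Pi$ loses at most
$$3\theta(\psi(f)-\psi_*)\le3\theta\Delta\le3s+303(n(\theta)+1).$$
There are at most $\log_4(\bar\theta Q_1M^2)=O(B)$ such steps. Their values of $s$ form a geometric progression with sum $O(D)$. An index $j\le r$ is counted in $n(\theta)$ at most $1+\log_4(1+\bar\theta Q_jM^2/j^2)$ times. The total loss is therefore $O(B)$.

There are no more deletions than insertions. By Lemma 3, the number of insertions is at most $O(B)/(0.04-0.016)=O(K_r)$. $\square$

For the mixed model, define
$$\kappa_e=\frac{L_eM^2}\varepsilon\quad(e\notin E'),\qquad\kappa_e=\frac{M^2R^2}{\varepsilon^2}\quad(e\in E'),\tag{18}$$
and number the edges in nonincreasing order of $\kappa_e$.

**Corollary 2.** *An $\varepsilon$-equilibrium can be found with $O(K)$ oracle calls, where $K$ is given by (12) and (18). With $O(q)$ stored flows, it can be found with*
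$$O\left(\frac{LM^2}\varepsilon+q\ln\Big(2+\frac{MR}\varepsilon\Big)\right)$$
*oracle calls.*

**Proof.** Apply Theorem 2 with accuracy $\varepsilon/2$ to $\psi(f)=\Psi(f)+R^2z(f)^2/\varepsilon$. The matrix $Q$ is diagonal, with entries $L_e$ and $2R^2/\varepsilon$. For $t=\nabla\psi(f)$, substitution in (2) gives
$$\Psi(f)+\Upsilon(t)+2R^2z(f)^2/\varepsilon=\Delta\le\varepsilon/2.$$
Since $2Rz\le2R^2z^2/\varepsilon+\varepsilon/2$, this implies (3). Choose the best $r$ for the first assertion and $r=q$ for the second. $\square$

Because $R$ enters logarithmically, the capacities can also be met exactly.

**Corollary 3.** *Suppose that some flow in $P$, which need not be known, satisfies $f_e\le\bar f_e-\xi$ on $E'$ for a given $\xi>0$. Let $\Omega_0\ge\varepsilon$ bound the oscillation of $\Psi$ on $P$. Then a feasible point of (1) with $\Psi(f)\le\Psi_*+\varepsilon$ can be found with $O(LM^2/\varepsilon+q\ln(2+M\Omega_0/(\xi\varepsilon)))$ oracle calls.*

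**Proof.** Reduce each capacity by $\eta=\xi\varepsilon/(2\Omega_0)\le\xi/2$. Mixing the optimal flow with the strictly feasible one shows that the optimal value increases by at most $\eta\Omega_0/\xi=\varepsilon/2$. The new problem has margin at least $\xi/2$, so its multipliers have norm at most $R=2\Omega_0/\xi$. An $\varepsilon/2$-equilibrium of this problem exceeds the reduced capacities by at most $\varepsilon/(2R)<\eta$. $\square$

## 5. THE LOWER ORACLE BOUND

Fix $m$, $E'$, the $L_e$, $M$, $R$, and $\varepsilon$. The *black-box class* consists of all feasible problems (1) with the following properties:

- $P$ is a convex compact set of diameter at most $M$, given by an oracle.
- For $e\notin E'$, the function $\sigma_e$ is convex with an $L_e$-Lipschitz derivative.
- There is a multiplier vector of norm at most $R$.

No sign conditions on flows or costs are imposed. Corollary 2 holds on this whole class.

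**Theorem 3.** *Suppose that some edge outside $E'$ has $L_e=0$ and that $K$ exceeds an absolute constant. Let a possibly randomized method make at most $N$ oracle calls and find an $\varepsilon$-equilibrium with probability at least $3/4$ on every problem of the class. Then $N\ge cK$, where $c>0$ is an absolute constant.*

**Proof.** We adapt the nested interval construction of [21] and the bit counting of [22], using a different depth for each edge.

*Parameters.* We may assume that edge $m$ has $L_m=0$. Let $r<m$ be the largest index with $\kappa_r\ge81\cdot150\,r$. It exists because $K\le1+\kappa_1$ and $K$ is large. For $e\le r$, put
$$b_e=\Big\lfloor\log_{81}\frac{\kappa_e}{150r}\Big\rfloor\ge1,\qquad B=\sum_{e\le r}b_e.$$
Then $K\le K_r=O(B)$. Put $\gamma_j=3^{-j-1}M$, and
$$\ell_e=\frac{L_e\gamma_{b_e}}{4r}\quad(e\notin E'),\qquad\ell_e=\frac R{2\sqrt r}\quad(e\in E').$$
In both cases, the choice of $b_e$ ensures that
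$$\gamma_{b_e}\,\ell_e3^{-b_e}>2\varepsilon.\tag{19}$$

*Functions of one variable.* Fix $e\le r$ and omit it from the notation. Draw independent uniform signs $\xi_1,\dots,\xi_b$. Put $c^0=\ell$ and $c^j=c^{j-1}+\xi_j\ell3^{-j}$. Let $I^j$ be the interval with center $c^j$ and half-length $\ell3^{-j}$.

Define a continuous function $\varphi$, increasing away from $c^b$, as follows.

- On $I^b$, it equals $\gamma_b|x-c^b|$.
- The set $I^j\setminus I^{j+1}$ has two components, one three times as long as the other. The absolute slope is $\gamma_{j+1}$ on the long one and $\gamma_j$ on the short one.
- Outside $I^0$, the absolute slope is $\gamma_0$.

The function $\varphi$ is convex. It takes equal values at the two ends of $I^j$, and these values do not depend on the signs. Outside the interior of $I^j$, it is determined by $\xi_1,\dots,\xi_j$.

Suppose that these $j<b$ signs are known and $x$ is interior to $I^j$. One value of $\xi_{j+1}$ puts $x$ in the closure of the long component. That value determines $\varphi(x)$ and makes it as large as possible.

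*The problem.* Draw the signs independently for the different edges. For each affine piece $x\mapsto ax+d$ of each $\varphi_e$, take the point with $v_e=-a$, $v_m=-d/T$, and all other coordinates zero. Here $T$ is a constant so large that $|d|/T\le M/6$ for all choices of signs. For each $e\le r$, also take the two *extra points* with $v_e=\pm\gamma_0$ and $v_m=M/6$. Let $P$ be the convex hull of all these points. Its diameter is at most $M$.

Put $\sigma_m(x)=Tx$, and $\sigma_e(x)=L_ex^2/2$ for the other $e\notin E'$. Put $\bar t_e=\bar f_e=0$ on $E'$. On the domain of $\Upsilon$, we have $t_m=T$ and
$$\Upsilon(t)=\max_{e\le r}\varphi_e(t_e)+\sum_{e\notin E',\ L_e>0}\frac{t_e^2}{2L_e}.$$
Let $t^*_e=c_e^{b_e}\in[0,2\ell_e]$ for $e\le r$, let $t^*_m=T$, and let the other coordinates be zero. Bounding the quadratic terms below by their tangents at $t^*$, and using the choice of $\ell_e$, we obtain
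$$\Upsilon(t)-\Upsilon(t^*)\ge\tfrac12\max_{e\le r}\gamma_{b_e}|t_e-t^*_e|.$$
Thus $t^*$ minimizes $\Upsilon$. By duality, the problem is feasible and has multipliers $(t_e^*)_{e\in E'}$, whose norm is at most $R$. By (19), an $\varepsilon$-equilibrium must satisfy $|t_e-t_e^*|<\ell_e3^{-b_e}$ for every $e\le r$. Given the other signs, this can hold for only one value of the last sign of $e$.

*The oracle.* If $t_m\le0$, one of the extra points is optimal, and no sign is needed. Otherwise, scale $t$ so that $t_m=T$. The oracle must find an affine piece attaining $\max_e\varphi_e(t_e)$.

Starting with no signs read, it repeats the following step. It selects the first $e$ for which the largest possible value of $\varphi_e(t_e)$, given the signs read, is maximal. If these signs determine a piece attaining that value, it returns the corresponding point. Otherwise it reads the next sign of $e$.

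For each sign read, one of its two values ends the procedure. Hence a call reads on average at most two signs that were never read before. After $N$ calls, all $B$ signs have been read with probability at most $2N/B$. If some sign is unread, then the last sign of some edge is unread. That sign is uniform given all the answers, so the method succeeds with conditional probability at most $1/2$. Thus $3/4\le1/2+N/B$, and $N\ge B/4$. $\square$

## 6. FINAL REMARKS

**Remark 2.** Formulas (12) and (18) describe the whole passage from the Beckmann model to the stable dynamics model. The $r$ steepest edges each cost the logarithm of their steepness. All the other edges together cost only as much as the steepest among them. For $r=0$, one recovers the Frank–Wolfe bound for Beckmann edges and the order $\varepsilon^{-2}$ of [1] for capacity edges. In particular, the term $M^2R^2/\varepsilon^2$ is unavoidable only when the number of capacity edges is at least of that order.

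**Remark 3.** The oracle may be inexact. Suppose that it returns $v\in P$ with $\langle t,v\rangle\le\min_P\langle t,\cdot\rangle+\varepsilon$. Lemmas 1–4 do not use the optimality of $v$. Each increase of $\theta$ costs an additional $3\theta\varepsilon$ in the potential, and these terms form a geometric progression absorbed by the stated bounds. Theorems 1 and 2 therefore remain valid, with final error $2\varepsilon$.

**Remark 4.** In the transportation problem, both methods call the oracle at nonnegative costs. Each call can thus be distributed over the sources as in [1]. For $r=q$, the remaining work of the second method consists of convex problems in $O(q)$ variables.

The results have the following limits.

- We count oracle calls. The integrals of Section 3 and the auxiliary problems of both methods are assumed to be computed exactly. We do not estimate their arithmetic cost, and we report no numerical experiments.
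- The sets in Theorem 3 are not claimed to be flow polytopes. The theorem does not exclude better bounds that exploit the structure of the graph.
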